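# Label Ranking from the Top Label Alone: Polynomial Time under Arbitrary Features and Arbitrary Score Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the regression model of Label Ranking, labels are sorted by noisy scores that depend on a feature vector. We study this model when the scores are affine and the learner sees only the winning label or, more generally, any signal that favors higher positions. For every fixed number $k$ of labels, we learn the conditional mean of the signal in polynomial time, from $k^{O(k^3)}(d/\varepsilon)^{O(k^2)}$ examples. The feature distribution and the joint law of the noise are arbitrary and unknown, and there is no margin, norm or smoothness assumption. For exchangeable noise with a density, we also output a linear ranker whose top label is within $\varepsilon$ of the Bayes error. Under Mallows noise, the algorithm is polynomial in $k$ as well. For general noise, polynomial dependence on $k$ would yield a polynomial-time algorithm for noisy parities of logarithmic size.

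## 1 Introduction

Label Ranking (LR) asks for a rule that assigns an ordering of $k$ labels to each feature vector. Fotakis, Kalavasis and Psaroudaki (2021) modeled the ordering as $\mathrm{argsort}(m(x)+\xi)$, where $m$ is a score function and $\xi$ is noise, and asked for computationally efficient learners. Their efficient algorithms require complete, noiseless rankings. With noise, their guarantees rely on empirical risk minimization, which is intractable in general. They single out two further directions: noise that acts directly on rankings, as in the Mallows model, and coarse observations, such as the first few labels.

We give efficient algorithms for observations that are both noisy and coarse, without restricting the feature distribution. The scores are affine. The noise law and the observation mechanism are nonparametric.

**Definition 1 (LR with Positional Feedback).** The following are unknown:

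- a distribution $\mathcal D_x$ on $\mathbb Q^d$;
- an affine map $m:\mathbb R^d\to\mathbb R^k$;
- a distribution $\mathcal E$ on $\mathbb R^k$;
- numbers $1\ge g(1)\ge\dots\ge g(k)\ge0$.

The oracle draws $x\sim\mathcal D_x$ and $\xi\sim\mathcal E$ independently and forms $\sigma=\mathrm{argsort}(m(x)+\xi)$. It returns $x$ and a vector $y\in\{0,1\}^k$ with $\Pr[y_a=1\mid x,\xi]=g(\sigma(a))$ for every label $a$. We write
$$f(x)=\mathbb E[y\mid x],\qquad h(x)=\mathrm{argsort}(m(x)).$$

The main example is **top-label feedback**, where $g=(1,0,\dots,0)$. This is multiclass linear classification with additive score noise, and also the semiparametric multinomial choice model of econometrics (Manski, 1975). Other choices of $g$ give the set of the best $t$ labels, clicks with unknown position bias, or the top label of a Mallows perturbation of $\sigma$. Scores in any known finite-dimensional function space are covered by changing the features.

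### 1.1 Problem Formulation and Contribution

**Problem 1 (Prediction).** Efficiently find $\hat f$ with $\mathbb E\|\hat f(x)-f(x)\|_1\le\varepsilon$.

**Problem 2 (Ranking).** Efficiently find an affine $\hat m$ such that $\hat h=\mathrm{argsort}\circ\hat m$ has small error
$$\mathrm{err}(\hat h)=\mathbb E\sum_{a<b}|f_a(x)-f_b(x)|\cdot\mathbf 1\{\hat h(x)\text{ and }h(x)\text{ order }a,b\text{ differently}\}.$$

The two standard reductions in LR both meet an obstacle at three labels with top-label feedback.

- *Labelwise decomposition* learns each $f_a$ separately. Even without noise, $f_a$ is an intersection of two halfspaces, and no polynomial-time distribution-free learner is known for that class.
- *Pairwise decomposition* keeps the examples won by $a$ or $b$. The noise rate of this binary problem depends on the score of the third label. For halfspaces with general feature-dependent noise rates, reaching the optimal error is hard for statistical query (SQ) algorithms (Chen et al., 2020; Nasser and Tiegel, 2022).

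**Contribution 1.** We solve Problem 1 in polynomial time for every fixed $k$, with no condition beyond Definition 1. We solve Problem 2 whenever $f$ respects the order of the scores. To our knowledge, no polynomial-time algorithm was known even for $k=3$ and top-label feedback with i.i.d. noise of unknown law.

**Contribution 2.** Under Mallows noise of unknown dispersion, we solve both problems from the top label in time polynomial in $d$, $k$ and $1/\varepsilon$. From complete Mallows rankings, we recover $h(x)$ exactly on all but an $\varepsilon$ fraction of inputs.

**Contribution 3.** For general noise, we show that Problem 1 cannot be solved in time polynomial in $d$, $k$ and $1/\varepsilon$ unless sparse noisy parities are easy.

### 1.2 Related Work

**Comparison to Previous Work.** Fotakis, Kalavasis, Kontonis and Tzamos (2022) learn linear rankers from complete rankings with bounded noise, including Mallows noise, when $x$ is Gaussian. Vogel and Clémençon (2020) give statistical guarantees for LR from the top label under a Plackett–Luce model. Recent efficient algorithms for noisy multiclass and multi-index problems assume Gaussian or log-concave features (Diakonikolas, Iakovidis and Ma, 2026; Diakonikolas, Kane and Ma, 2026).

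For arbitrary features, Diakonikolas, Ma, Ren and Tzamos (2025) proved that reaching the optimal error under random classification noise is SQ-hard with three labels, even when the noise matrix is known. Our result shows that noise added to the scores is tractable for any fixed number of labels, even when its law is unknown. For general functions of a few halfspaces, Alman, Patel and Servedio (2026) obtain subexponential time.

**Techniques We Build On.** With two labels, top-label feedback is a monotone single-index model. Kalai (2004) and Kalai and Sastry (2009) learn such models under norm and Lipschitz bounds. We take from Kalai the plan of finding a correlation inside each level set of the current predictor. We implement it by the multicalibration iteration of Hébert-Johnson et al. (2018); see also Gollakota et al. (2023).

Preconditioning to remove margin assumptions goes back to Blum et al. (1998), Dunagan and Vempala (2004), and Diakonikolas, Kane and Tzamos (2021). Our Lemma 1 is a terminating version of the row reweighting of Cohen et al. (2015). The monotonicity of demand used in Lemma 4 is classical, and Shi, Shum and Song (2018) use it for estimation. Converting an improper learner into a proper one is in the spirit of Chen et al. (2020). The new structural results are Lemmas 4, 5 and 7.

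### 1.3 Notation

Throughout, $k\ge2$ and $D=d+1$. The position of label $a$ in $\sigma$ is $\sigma(a)$. The map $\mathrm{argsort}$ sorts in decreasing order and breaks ties toward the smaller label. We write $d_{KT}$ for the Kendall tau distance and set $\mathrm{sgn}(0)=1$.

An algorithm has **complexity** $N$ if it draws at most $N$ examples and runs in time polynomial in $N$ and their bit length. Its predictor must be evaluable within the same bound, counting the bits of the query. Our sample sizes never depend on bit lengths.

Expectations of errors include the sample and the algorithm's coins. Replacing $\varepsilon$ by $\varepsilon\delta$ gives a guarantee with probability $1-\delta$.

## 2 Our Results

### 2.1 Arbitrary Score Noise with Positional Feedback

**Theorem 1 (Main Result).** Problem 1 can be solved with complexity $k^{O(k^3)}(d/\varepsilon)^{O(k^2)}$ for every oracle in Definition 1.

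The noise may have dependent coordinates, atoms and no finite moments, so $f$ may be discontinuous. The proof gives more: the noise may assign an arbitrary random value to every *set* of labels (Theorem 4).

**Algorithm 1** (details in Appendix A.2).

1. Set the predictions $q$ to zero on a pool of feature vectors.
2. Split the pool into cells on which $q$ is nearly constant.
3. In each cell, compute a sequence of reweightings and derive bounded test functions from them.
4. If some test correlates with a coordinate of $y-q$, move $q$ along that test and return to Step 2. Otherwise output $q$.

To recover $h$, the feedback must reflect the order of the scores. We use the rank-order property of Manski (1975).

**Condition 1 (Order Consistency).** If $f_a(x)>f_b(x)$, then $h(x)$ places $a$ before $b$.

This holds when $\xi=0$. It also holds when $\xi$ is exchangeable and has a density (Appendix A.4).

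**Corollary 1 (Proper Learning).** Under Condition 1, one can compute an affine $\hat m$ with $\mathrm{err}(\hat h)\le\varepsilon$, with complexity $k^{O(k^3)}(d/\varepsilon)^{O(k^2)}$. Moreover:

1. With top-label feedback, the top label of $\hat h$ has classification error at most the Bayes error plus $\varepsilon$.
2. Suppose $\Pr[|f_a(x)-f_b(x)|\le t]\le Bt^\alpha$ for all $a\ne b$ and $t>0$. Then $\Pr[\hat h(x)\ne h(x)]\le k^2Bt^\alpha+\varepsilon/t$ for all $t>0$.

Under this Tsybakov-type condition, with $k$, $B$ and $\alpha>0$ fixed, the entire ranking is therefore learned in polynomial time from winners alone.

### 2.2 Mallows Noise

For $z\in(0,1)$, the Mallows oracle draws $\sigma$ with probability proportional to $z^{d_{KT}(\sigma,h(x))}$. Its top label is an instance of Definition 1 with $\xi=0$ and $g(l)\propto z^{l-1}$.

**Theorem 2 (Mallows Noise).** Let $\mathcal D_x$, $m$ and $z$ be arbitrary and unknown.

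1. From the top label of $\sigma$, Problems 1 and 2 can be solved to error $\varepsilon$ with complexity $\mathrm{poly}(d,k,1/\varepsilon)$.
2. From the complete ranking $\sigma$, given $0<\gamma\le1-z$, one can compute an affine $\hat m$ with $\Pr[\hat h(x)\ne h(x)]\le\varepsilon$, with complexity $\mathrm{poly}(d,k,1/\varepsilon,1/\gamma)$.

For Mallows noise, part 2 removes the Gaussian assumption of Fotakis et al. (2022), at the price of a larger polynomial.

### 2.3 The Dependence on the Number of Labels

In the sparse noisy parity problem, examples have the form $(x,\zeta\prod_{i\in P}x_i)$. Here $x$ is uniform on $\{\pm1\}^d$, the set $P$ has known size $r$, and $\zeta$ is an independent sign with mean $\gamma>0$. The goal is to find $P$.

**Theorem 3.** Suppose Problem 1 with top-label feedback and arbitrary noise has complexity $\mathrm{poly}(d,k,1/\varepsilon)$. Then sparse noisy parity can be solved in time $\mathrm{poly}(d,2^r,1/\gamma)$.

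Such an algorithm would learn DNF formulas under the uniform distribution in polynomial time (Feldman et al., 2009).

**Remark.** Our exponents are large, and the algorithms are not meant to be practical. We leave open whether complexity $C_k\cdot\mathrm{poly}(d/\varepsilon)$ is possible, and whether i.i.d. noise allows polynomial dependence on $k$.

## 3 Technical Overview

**Proof Sketch of Theorem 1.** When Algorithm 1 stops, $f$ is almost uncorrelated with every affine function inside each large reweighted cell. The error is small relative to that function's own $L_1$ norm. We must deduce that $f$ is almost constant on the cell.

Take two points $x,x'$ with the same noise, and let $v,v'$ be the indicator vectors of their winners. Optimality gives $\langle v-v',m(x)-m(x')\rangle\ge0$, so $f$ correlates with $m$. This is not enough, because score differences can have very different scales. A label that almost never wins may account for nearly all of the norm of $m$.

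We therefore project $m$ onto the span $U$ of the *frequent* values of $v-v'$. The inequality survives whenever $v-v'\in U$. A three-point argument shows that the resulting correlation is large relative to the projected norm, provided the values outside $U$ are much rarer than those spanning $U$ (Lemma 4). Since $U$ can grow at most $k$ times, such a gap in frequencies exists.

The preconditioner shrinks a few points, and these may be exactly the points where a frequent value of $v-v'$ occurs. We handle this by repeatedly tripling the mass of the shrunken points. Any value that they hide doubles in frequency, so it cannot stay hidden for long (Lemma 5).

**Proof Sketch of Theorem 2.** Cells defined by two coordinates of $q$ suffice. The tests force any two coordinates of $q$ to differ by a factor of at least $1/z$, up to a small additive error. So $q$ is at least as concentrated as the geometric vector $g$, and its mean squared norm is at least about $\|g\|_2^2=\|f\|_2^2$. A calibrated predictor with that norm must be close to $f$.

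## A Main Theoretical Results: Statements and Proofs

### A.1 Flattening Affine Functions

**Lemma 1.** Let $(x_i)_{i\in S}$ be finitely many rational points, and let $\mu$ be a rational probability vector with $\mu(i)\ge1/(2|S|)$. Let $\eta\in(0,1)$ be rational and $\beta=4D^2/\eta$. In polynomial time one can compute $\rho\in[0,1]^S$ with $\mu\{\rho<1\}\le\eta$ such that, for every affine $\ell$, the vector $u=(\rho_i\ell(x_i))_{i\in S}$ satisfies
$$\|u\|_\infty^2\le\beta\,\mathbb E_\mu u^2,\qquad\text{and hence}\qquad\|u\|_\infty\le\beta\,\mathbb E_\mu|u|.\tag{1}$$

*Proof.* For given $\rho$, let $\mathrm{lev}_i$ be the maximum of $\mu(i)u_i^2/\mathbb E_\mu u^2$ over nonzero vectors $u=\rho\ell$. These numbers are the diagonal entries of an orthogonal projection of rank at most $D$, so they sum to at most $D$. We need $\mathrm{lev}_i\le\beta\mu(i)$ for all $i$.

The algorithm works in phases, and initially all points are active. A phase starts with $\rho=1$ on the active points and $\rho=0$ elsewhere. While some $i$ has $\mathrm{lev}_i>\beta\mu(i)$, halve $\rho_i$ and call $i$ *touched*. If the vectors $(x_i,1)$ of the untouched active points no longer span those of all active points, deactivate the touched points and start a new phase.

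Halving $\rho_i$ divides $\mathrm{lev}_i$ by at most $4$ and does not decrease any other leverage. So every point touched in the current phase has $\mathrm{lev}_i>\beta\mu(i)/4$, and these points have total mass at most $4D/\beta=\eta/D$. The rank drops with each new phase. Hence there are at most $D$ phases, and the total touched mass is at most $\eta$.

To bound the length of a phase, restrict the active vectors $(x_i,1)$ to a column basis and multiply by a common denominator. Call the resulting integer vectors $p_i$, and let $G=\sum_i\mu(i)\rho_i^2p_ip_i^\top$. By the matrix determinant lemma, each halving multiplies $\det G$ by $1-\frac34\mathrm{lev}_i\le1-1/|S|$. While the untouched points span, $\det G\ge(2|S|)^{-D}$. Initially $\log\det G$ is polynomially bounded, so the number of halvings is too.

The second inequality in (1) follows from the first and $\mathbb E_\mu u^2\le\|u\|_\infty\mathbb E_\mu|u|$. ∎

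### A.2 The Calibration Algorithm

In this subsection, $f:\mathbb Q^d\to[0,1]^k$ is arbitrary, and examples satisfy $y\in\{0,1\}^k$ and $\mathbb E[y\mid x]=f(x)$.

A *pool* is a list $x_1,\dots,x_n$. We view functions on the pool as vectors and write $\langle\varphi,\varphi'\rangle_n=\frac1n\sum_i\varphi_i\varphi'_i$. A *state* is a tuple $q=(q_1,\dots,q_k)$ with $q_a\in[0,1]^n$. Its prediction at point $i$ is $q(i)\in[0,1]^k$.

The parameters are positive integers $r\le k$, $J$ and $1/\omega$. Put
$$\eta=\frac1{4J},\qquad\beta=16D^2J,\qquad\lambda=2\omega D^2\beta^2,\qquad\tau=3^{-J}\omega^{r+2}.$$

**Cells.** Split $[0,1]$ into intervals of length $\omega$. For each set $A$ of $r$ labels, group the points $i$ according to the intervals containing $q_a(i)$ for $a\in A$. The nonempty groups are the *$A$-cells*. For a given cell, let $c_a$ be the left endpoint of its interval for $a$. A cell $S$ is *large* if $|S|\ge\omega^{r+1}n$. For each $A$, at most $\omega n$ points lie outside the large $A$-cells.

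**Stages.** In a cell $S$, start with $\nu_0(i)=1/|S|$. For $j=0,\dots,J$:

- let $\mu_j=\nu_j/\nu_j(S)$;
- let $\rho_j$ be given by Lemma 1 for $\mu_j$ and $\eta$;
- obtain $\nu_{j+1}$ from $\nu_j$ by tripling the mass of every point with $\rho_j<1$.

Since $\nu_{j+1}(S)\le(1+2\eta)\nu_j(S)$, induction gives, for $j\le J$,
$$1\le\nu_j(S)<2,\qquad\frac1{2|S|}\le\mu_j(i)\le\frac{3^J}{|S|},\qquad\mathbb E_{\mu_j}\rho_j\ge\frac34.\tag{2}$$
In particular, Lemma 1 applies at every stage.

**Tests.** For each cell and stage, compute a $\mu_j$-orthogonal basis of $\{\rho_j\ell:\ell\text{ affine}\}$. Scale each basis vector $\psi$ so that $\|\psi\|_\infty=1$. For all basis vectors $\psi,\psi'$, take as tests the pointwise products
$$3^{-J}|S|\,\mu_j\psi\qquad\text{and}\qquad3^{-J}|S|\,\mu_j\psi\psi',$$
extended by zero outside $S$. The constant $1$ and the vectors $q_1,\dots,q_k$ are also tests.

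All tests lie in $[-1,1]^n$. Their number is at most $N=k+1+2\binom kr\omega^{-r}(J+1)D^2$, which does not depend on $n$. A state *passes* if $|\langle\varphi,f_a-q_a\rangle_n|\le\tau$ for each of its tests $\varphi$ and every label $a$.

**Lemma 2.** Let $S$ be a large $A$-cell of a passing state. For every stage $j$, every $a\in A$ and every $u=\rho_j\ell$ with $\ell$ affine,
$$|\mathbb E_{\mu_j}[(f_a-c_a)u]|\le\lambda\,\mathbb E_{\mu_j}|u|,\qquad|\mathbb E_{\mu_j}[(f_a-c_a)u^2]|\le\lambda\,\mathbb E_{\mu_j}u^2.\tag{3}$$

*Proof.* Passing gives $|\mathbb E_{\mu_j}[(f_a-q_a)\psi]|\le3^J\tau n/|S|\le\omega$. Since $|q_a-c_a|\le\omega$ on $S$, we get $|\mathbb E_{\mu_j}[(f_a-c_a)\psi]|\le2\omega$. The same bound holds with $\psi\psi'$ in place of $\psi$.

Expand $u=\sum_\psi\alpha_\psi\psi$. By (1), $\mathbb E_{\mu_j}\psi^2\ge1/\beta$, so $\sum_\psi|\alpha_\psi|\le D\beta\,\mathbb E_{\mu_j}|u|$. Both claims follow, the second using $(\mathbb E|u|)^2\le\mathbb Eu^2$. ∎

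**Lemma 3.** Suppose that, on every pool, every passing state satisfies $\frac1n\sum_i\|q(i)-f(x_i)\|_1\le\varepsilon$. Then $f$ can be learned to error $3\varepsilon$ with complexity $\mathrm{poly}(k,N,1/\tau,1/\varepsilon)$.

*Proof.* **Finding a passing state.** Fix a pool. Suppose we can draw independent pairs $(I,y)$ with $I$ uniform on $[n]$ and $\mathbb E[y\mid I]=f(x_I)$.

Start from $q=0$. In each round, use fresh draws to estimate every $\langle\varphi,f_a-q_a\rangle_n$ within $\tau/4$. If all estimates are below $3\tau/4$ in absolute value, stop. Otherwise, pick an offending pair $(\varphi,a)$, add $\pm\frac\tau2\varphi$ to $q_a$ with the sign of the estimate, and clip to $[0,1]$.

When the estimates are accurate, each update decreases $\frac1n\sum_i\|q(i)-f(x_i)\|_2^2$ by at least $\tau^2/2-\tau^2/4$. The algorithm then stops within $4k/\tau^2+1$ rounds, at a passing state. We impose this round limit in all cases. By Hoeffding's inequality, a total of $s=\mathrm{poly}(k,1/\tau,\log(N/\varepsilon))$ draws makes the failure probability at most $\varepsilon/k$. This number does not depend on $n$.

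Each round adds only polynomially many bits to a common denominator of $q$, so the running time is polynomial.

**Predicting at a new point.** Take $n\ge k(s+1)^2/\varepsilon$ and independent uniform indices $I_0,\dots,I_s\in[n]$. Given a query $x$, put it at position $I_0$ and fill the other positions with training examples. If the indices are distinct, run the algorithm using the feedback vectors at $I_1,\dots,I_s$ and return $\hat f(x)=q(I_0)$. Otherwise return $0$.

For $x\sim\mathcal D_x$, the pool is i.i.d. and independent of the indices. Compare with an ideal run in which each draw receives a fresh vector $y$ from its conditional law. The two runs can be coupled to agree whenever the indices are distinct, and this fails with probability at most $\varepsilon/k$. The ideal state is independent of $I_0$ given the pool, so its expected error at $I_0$ is at most $\varepsilon+k\cdot\varepsilon/k$. The total is at most $3\varepsilon$. ∎

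### A.3 Arbitrary Score Noise

We prove Theorem 1 in a more general model.

**Definition 2 (Random Set Utilities).** Let $\Xi:\{0,1\}^k\to\mathbb R\cup\{-\infty\}$ be a random function that is never identically $-\infty$. Let $v_\Xi(x)$ be the lexicographically largest maximizer of
$$v\mapsto\langle v,m(x)\rangle+\Xi(v),$$
where $m$ is affine. Put $f(x)=\mathbb E_\Xi\,v_\Xi(x)$.

**Theorem 4.** Every $f$ in Definition 2 can be learned to error $\varepsilon$, under any feature distribution, from any examples with $y\in\{0,1\}^k$ and $\mathbb E[y\mid x]=f(x)$. The complexity is $k^{O(k^3)}(d/\varepsilon)^{O(k^2)}$.

*Proof of Theorem 1 from Theorem 4.* Draw $T\in\{0,\dots,k\}$ independently of $\xi$, with $\Pr[T\ge l]=g(l)$. Set $\Xi(v)=\langle v,\xi\rangle$ if $v$ has exactly $T$ ones, and $\Xi(v)=-\infty$ otherwise. Then $v_\Xi(x)$ indicates the first $T$ labels of $\sigma$. Its $a$-th coordinate has mean $\mathbb E_\xi\,g(\sigma(a))=f_a(x)$. ∎

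For the rest of this subsection, $r=k$ and $S$ is a large cell of a passing state. A *direction* is a nonzero vector in $\{-1,0,1\}^k$. Put $\Gamma=k^{k+1}$.

**Lemma 4 (Projected Correlation).** Fix a stage, with measure $\mu$ and weights $\rho$. Draw $i,i'\sim\mu$ and $\Xi$ independently. Write $v=v_\Xi(x_i)$ and $v'=v_\Xi(x_{i'})$, and let $\rho,\rho'$ denote the weights at $i,i'$.

Let $e_1,\dots,e_s$ be linearly independent directions with span $U$, where $s\ge1$. Suppose that, for some $t>0$ and $t'\ge0$,
$$\mathbb E[\rho\rho'\mathbf 1\{v-v'=e_p\}]\ge t\quad\text{for all }p\le s,\qquad\Pr[v-v'\notin U]\le t'.$$
Then $t\le4\Gamma\lambda+6\beta\Gamma t'$.

*Proof.* Let $\bar m=\mathbb E[\rho m]/\mathbb E\rho$, and let $\ell(x)$ be the orthogonal projection of $m(x)-\bar m$ onto $U$. The coordinates of $\ell$ are affine, and $\mathbb E[\rho\ell]=0$. Define
$$M=\max_{p\le s}\mathbb E\big[\rho\,|\langle e_p,\ell\rangle|\big],$$
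and let $e$ be a direction $e_p$ attaining the maximum.

**Step 1: $M>0$.** Otherwise $\langle e_1,m\rangle$ is constant on the points with $\rho>0$. For fixed $\Xi$, two vectors that differ by $e_1$ then compare in the same way at all these points, including in the tie-break. So they cannot both be chosen there. This contradicts $t>0$.

**Step 2: $M$ controls $\ell$.** The Gram matrix of $e_1,\dots,e_s$ is integral and positive definite. Its determinant is at least $1$ and its trace is at most $k^2$, so its least eigenvalue is at least $k^{-2(k-1)}$. Hence $\|w\|_1\le k^k\sum_p|\langle e_p,w\rangle|$ for all $w\in U$. Together with (1), this gives
$$\mathbb E[\rho\|\ell\|_1]\le\Gamma M,\qquad\max_S\rho\|\ell\|_1\le\beta\Gamma M.\tag{4}$$

**Step 3: Upper bound.** Write $\ell,\ell'$ for the values at $i,i'$, and let
$$Z=\mathbb E[\rho\rho'\langle v-v',\ell-\ell'\rangle].$$
By symmetry, $\mathbb E[\rho\ell]=0$, (3) and (4),
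$$Z=2\,\mathbb E[\rho]\;\mathbb E[\rho\langle f-c,\ell\rangle]\le2\lambda\Gamma M.$$
Let $Z_U$ be the part of $Z$ that comes from the event $v-v'\in U$. By (4), the remaining part has absolute value at most $2\beta\Gamma Mt'$. Therefore
$$Z_U\le2\lambda\Gamma M+2\beta\Gamma Mt'.\tag{5}$$

**Step 4: Lower bound.** For $w$ with $\Xi(w)$ finite, define the regret of $w$ at point $i$ by
$$R_i(w)=\langle v_\Xi(x_i)-w,\;m(x_i)\rangle+\Xi(v_\Xi(x_i))-\Xi(w)\ \ge0.$$
When $v-v'\in U$, the projection does not change the inner product, so
$$\langle v-v',\ell-\ell'\rangle=\langle v-v',m(x_i)-m(x_{i'})\rangle=R_i(v')+R_{i'}(v).$$
Both regrets are nonnegative and their sum is bounded, so they are integrable. By symmetry,
$$Z_U=2\,\mathbb E[\rho\rho'\mathbf 1\{v-v'\in U\}R_i(v')].$$

Draw a third independent point $i''\sim\mu$, with weight $\rho''$ and choice $v''=v_\Xi(x_{i''})$. If $v'-v''=e$, the conditions $v-v'\in U$ and $v-v''\in U$ are equivalent. Inserting factors from $[0,1]$ can only decrease a nonnegative integrand, so
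$$Z_U\ge\mathbb E\Big[\rho'\rho''\mathbf 1\{v'-v''=e\}\cdot\rho\,\mathbf 1\{v-v'\in U\}\big(R_i(v')+R_i(v'')\big)\Big].\tag{6}$$

Condition on $(\Xi,i',i'')$ with $v'-v''=e$. Then
$$R_i(v')+R_i(v'')\ge|R_i(v'')-R_i(v')|=|\langle e,\ell(x_i)\rangle+\theta|,$$
where $\theta=\langle e,\bar m\rangle+\Xi(v')-\Xi(v'')$ does not depend on $i$.

If $\theta\ge0$, the right side is at least the positive part of $\langle e,\ell(x_i)\rangle$. If $\theta<0$, it is at least the negative part. After multiplication by $\rho$, each part has mean $M/2$, because $\mathbb E[\rho\ell]=0$. Each is also bounded by $\beta M$, by (1). The conditional mean of the factor after the dot in (6) is therefore at least
$$M/2-\beta M\Pr_i[v-v'\notin U].$$
Averaging gives $Z_U\ge tM/2-\beta Mt'$. Combine this with (5) and divide by $M/2$. ∎

We now choose the parameters. For a power of two $L\ge2$, set
$$J=3k^2\log_2L,\qquad\omega=L^{-(k+3)},$$
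so that $\beta=48k^2D^2\log_2L$. Take the least such $L$ satisfying
$$L\ge100\cdot3^k\,\Gamma D\beta\qquad\text{and}\qquad L\ge3k\,3^k/\varepsilon.\tag{7}$$
Then $L\le k^{O(k)}(d/\varepsilon)^{O(1)}$ and $\lambda\le L^{-(k+1)}$.

**Lemma 5 (Choices Are Nearly Constant on a Cell).** For a direction $e$, let
$$\kappa_j(e)=\sum_{i,i'\in S}\nu_j(i)\nu_j(i')\Pr_\Xi[v_\Xi(x_i)-v_\Xi(x_{i'})=e].$$
Then $\kappa_0(e)<1/L$ for every direction $e$.

*Proof.* The quantity $\kappa_j(e)$ is nondecreasing in $j$. By (2), it is less than $4$ for $j\le J$.

Call $e$ *exposed* at stage $j$ if at least half of $\kappa_j(e)$ comes from pairs with $\rho_j(i)=\rho_j(i')=1$. The mass of every other pair is at least tripled at the next stage. So if $e$ is not exposed, then $\kappa_{j+1}(e)\ge2\kappa_j(e)$.

Suppose that $\kappa_0(e_1)\ge1/L$ for some direction $e_1$. Start with $j=0$ and the list $(e_1)$. Given a list $(e_1,\dots,e_s)$ with span $U$, apply the first available rule:

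1. If a direction $e\notin U$ has $\kappa_j(e)\ge L^{-(s+1)}$, append it to the list.
2. If a listed direction is not exposed at stage $j$, increase $j$ by one.
3. Stop.

The list stays linearly independent, so it never has more than $k$ entries. Each entry has $\kappa_j\ge L^{-k}$ from the moment it is listed, so it can double at most $2+k\log_2L$ times. Each use of Rule 2 doubles some entry. The process therefore stops at a stage $j\le k(2+k\log_2L)<J$.

At that stage, every listed direction is exposed and has $\kappa_j\ge L^{-s}$. Every direction outside $U$ has $\kappa_j<L^{-(s+1)}$. Since $1\le\nu_j(S)^2<4$, Lemma 4 applies with
$$t=L^{-s}/8,\qquad t'=3^kL^{-(s+1)}.$$
Using (7) and $\lambda\le L^{-(s+1)}$, it gives $L^{-s}/8\le(0.04+0.06)L^{-s}$, a contradiction. ∎

*Proof of Theorem 4.* Let $S$ be a large cell of a passing state. By Lemma 5, independent uniform points $i,i'\in S$ satisfy
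$$\mathbb E\|f(x_i)-f(x_{i'})\|_1\le\mathbb E\|v_\Xi(x_i)-v_\Xi(x_{i'})\|_1\le k3^k/L.$$
Let $\bar f=\mathbb E_{\mu_0}[\rho_0f]/\mathbb E_{\mu_0}\rho_0$. By (2), $\mathbb E_{\mu_0}\|f-\bar f\|_1\le2k3^k/L$. By (3) with $\ell=1$, $\|\bar f-c\|_1\le k\lambda$. Also, $\|c-q(i)\|_1\le k\omega$ on $S$.

Points outside the large cells contribute at most $k\omega$ to the average error. In total,
$$\frac1n\sum_i\|q(i)-f(x_i)\|_1\le\frac{2k3^k}L+k\lambda+2k\omega\le\varepsilon.$$
Both $N$ and $1/\tau$ are at most $L^{O(k^2)}$. Apply Lemma 3 and rescale $\varepsilon$. ∎

### A.4 From Predictions to a Linear Ranker

We use the following form of the theorem of Blumer et al. (1989). For a family of sets of VC dimension at most $K$, draw $O((K/\varepsilon)\log(2/\varepsilon))$ i.i.d. points. With probability at least $1-\varepsilon$, every set in the family that contains none of them has mass at most $\varepsilon$.

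**Lemma 6.** Let $X$ be a random vector in $\mathbb Q^K$, and let $w\in\mathbb R^K$ be unknown. Suppose $s(X)\in[-1,1]$ has the sign $\mathrm{sgn}\langle w,X\rangle$ whenever $s(X)\ne0$.

Suppose we have samples of $X$ and a predictor $\hat s$ with $\mathbb E|\hat s(X)-s(X)|\le\varepsilon_1$, where $\varepsilon_1=\mathrm{poly}(\varepsilon/K)$ is small enough. Then in polynomial time we can find $\hat w$ with
$$\mathbb E\big[|s(X)|\,\mathbf 1\{\mathrm{sgn}\langle\hat w,X\rangle\ne\mathrm{sgn}\langle w,X\rangle\}\big]\le5\varepsilon.$$

*Proof.* Draw $n_1=O((K/\varepsilon)\log(2/\varepsilon))$ fresh points, and take $\varepsilon_1=\varepsilon^2/n_1$. Solve the linear program with the following constraints at these points:
$$\langle\hat w,X\rangle\ge0\ \text{ if }\hat s(X)\ge\varepsilon,\qquad\langle\hat w,X\rangle\le-1\ \text{ if }\hat s(X)\le-\varepsilon.$$
Return $0$ if it is infeasible. With probability at least $1-\varepsilon$, all the points have $|\hat s-s|<\varepsilon$. In that case a positive multiple of $w$ is feasible.

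Given $\hat s$, the sets
$$\{X:|\hat s(X)|\ge\varepsilon,\ \mathrm{sgn}\langle\hat w,X\rangle\ne\mathrm{sgn}\,\hat s(X)\},\qquad\hat w\in\mathbb R^K,$$
have VC dimension at most $K$. Outside a further event of probability $\varepsilon$, the set belonging to our solution has mass at most $\varepsilon$.

At a point outside this set where $\hat w$ and $w$ disagree, either $|\hat s|<\varepsilon$ or $\hat ss\le0$. In both cases $|s|\le\varepsilon+|\hat s-s|$. The total error is at most $4\varepsilon+\varepsilon_1$. ∎

Let $\delta_a$ be the standard basis vectors of $\mathbb R^k$. For $a<b$, define
$$X_{ab}(x)=(\delta_a-\delta_b)\otimes(x,1)\in\mathbb Q^{kD}.$$
This vector determines $a$, $b$ and $x$. If $w$ lists the coefficients of $m$, then $h(x)$ places $a$ before $b$ exactly when $\langle w,X_{ab}(x)\rangle\ge0$. In the same way, every $\hat w\in\mathbb R^{kD}$ defines a linear ranker $\hat h$.

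*Proof of Corollary 1.* Apply Lemma 6 to $X_{ab}(x)$ for a uniform pair $a<b$, at accuracy $\varepsilon/(5k^2)$. Take $s=f_a-f_b$ and $\hat s=\hat f_a-\hat f_b$, with $\hat f$ from Theorem 1. Condition 1 is the required sign condition, and the conclusion gives $\mathrm{err}(\hat h)\le\varepsilon$.

For part 1, the top label $a$ of $h(x)$ maximizes $f_a(x)$, by Condition 1. If the top label of $\hat h(x)$ is $b\ne a$, the excess error at $x$ is $f_a(x)-f_b(x)$. This is one of the terms of $\mathrm{err}(\hat h)$.

For part 2, if $\hat h(x)\ne h(x)$, then either some pair has $|f_a(x)-f_b(x)|\le t$, or the sum defining $\mathrm{err}$ exceeds $t$ at $x$. Apply the union bound and Markov's inequality. ∎

**Exchangeable noise satisfies Condition 1.** Suppose $\xi$ is exchangeable with a density, and $m_a(x)\ge m_b(x)$. Let $\xi'$ be $\xi$ with coordinates $a$ and $b$ swapped. The noisy score of $a$ under $\xi$ is at least that of $b$ under $\xi'$. The noisy score of $b$ under $\xi$ is at most that of $a$ under $\xi'$. All other scores are unchanged, and ties have probability zero. So $a$ is placed at least as high under $\xi$ as $b$ is under $\xi'$, which gives $f_a(x)\ge f_b(x)$. The contrapositive is Condition 1.

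### A.5 Mallows Noise

Placing the $l$-th label of $h(x)$ first creates exactly $l-1$ inversions, whatever the order of the other labels. With top-label feedback, it follows that $f_a(x)=g(h(x)(a))$, where $g(l)\propto z^{l-1}$ and $\sum_lg(l)=1$.

We run the calibration algorithm with $r=2$ and $J=1$. Put $\alpha_0=\lambda+\sqrt{2\beta\lambda}$.

**Lemma 7 (Separation).** In a large $\{a,b\}$-cell of a passing state, $c_a\ge c_b$ implies $c_b\le zc_a+\alpha_0$.

*Proof.* Let $\alpha=c_b-zc_a$. We may assume $\alpha>\lambda$. Note that $c_a\ge\alpha$ and $c_a-zc_b\ge\alpha$.

Add a small constant to $m_a-m_b$ to obtain an affine $\ell$ that is nonzero on the pool and is positive exactly where $h$ places $a$ before $b$. Let $u=\rho_0\ell$, and take expectations under $\mu_0$. Then $\mathbb E|u|>0$. Define
$$\Lambda=c_bf_a-c_af_b=c_b(f_a-c_a)-c_a(f_b-c_b).$$

If $a$ precedes $b$, then $f_b\le zf_a$, so $\Lambda\ge\alpha f_a$. Otherwise $f_a\le zf_b$, so $\Lambda\le-\alpha f_b\le-\alpha f_a$. Thus $\Lambda u\ge\alpha f_a|u|$ throughout the cell. The first inequality in (3) gives
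$$\alpha\,\mathbb E[f_a|u|]\le2\lambda\,\mathbb E|u|.$$
The second inequality in (3), together with (1), gives
$$\mathbb E[f_a|u|]\ge\frac{\mathbb E[f_au^2]}{\|u\|_\infty}\ge\frac{(\alpha-\lambda)\,\mathbb Eu^2}{\beta\,\mathbb E|u|}\ge\frac{\alpha-\lambda}\beta\,\mathbb E|u|.$$
Hence $\alpha(\alpha-\lambda)\le2\beta\lambda$, and so $\alpha\le\alpha_0$. ∎

*Proof of Theorem 2, part 1.* Fix a passing state. Call a point *good* if all of its $\binom k2$ cells are large. The fraction of points that are not good is at most $k^2\omega$.

At any point, sort the predictions as $p_1\ge\dots\ge p_k$, and write $g_l=g(l)$. Since $\sum_lg_l=1$ and $g$ is geometric,
$$Q:=\|g\|_2^2\sum_lp_l-\langle p,g\rangle=\sum_{l<l'}(g_l-g_{l'})\,g_l\,(p_{l'}-z^{l'-l}p_l).$$
At a good point, Lemma 7 gives $p_{l+1}\le zp_l+\alpha_0+\omega$. Hence $p_{l'}-z^{l'-l}p_l\le k(\alpha_0+\omega)$, and so $Q\le k^2(\alpha_0+\omega)$. At every point, $Q\le k$.

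We have $\|f\|_2=\|g\|_2$, $\sum_af_a=1$ and $\|q\|_2^2\ge2\langle p,g\rangle-\|g\|_2^2$. So, at every point,
$$\begin{aligned}\|f-q\|_2^2&=\|f\|_2^2-\|q\|_2^2-2\langle q,f-q\rangle\\&\le2\|g\|_2^2\sum_a(f_a-q_a)+2Q-2\langle q,f-q\rangle.\end{aligned}$$
The constant $1$ and each $q_a$ are tests. Averaging over the pool therefore gives
$$\frac1n\sum_i\|f(x_i)-q(i)\|_2^2\le4k\tau+2k^2(\alpha_0+\omega)+2k^3\omega=O(k^3D^6\sqrt\omega).$$
For a suitable $\omega=(\varepsilon/(dk))^{O(1)}$, the right side is at most $\varepsilon^2/k$. By Cauchy–Schwarz, the hypothesis of Lemma 3 then holds.

Here $N$ and $1/\tau$ are polynomial, so Lemma 3 solves Problem 1. Condition 1 holds, and the proof of Corollary 1 solves Problem 2 with polynomial overhead. ∎

*Proof of Theorem 2, part 2.* From $(x,\sigma)$, choose one of the $k-1$ adjacent pairs of $\sigma$ uniformly. Let its labels be $a<b$. Record $X=X_{ab}(x)$ and which of the two comes first.

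Swapping adjacent labels changes $d_{KT}$ by exactly one. So, given $X$, the recorded order agrees with $h(x)$ with probability $1/(1+z)$. This is a two-label instance of part 1, with scores $(\langle w,X\rangle,0)$ and $|f_1-f_2|\ge\gamma/2$. Part 1 and Lemma 6 give a linear ranker $\hat h$ that misorders the recorded pair, relative to $h(x)$, with probability at most $\varepsilon/k^2$.

If $\hat h(x)\ne h(x)$, then $\hat h(x)$ reverses some pair that is consecutive in $h(x)$. It remains to show that any such pair is adjacent in $\sigma$ with probability at least $1/k$, and hence is recorded with probability at least $1/k^2$.

Take a ranking in which the two labels are not adjacent. They can be made adjacent by moving the earlier label to just before the later one, or the later label to just after the earlier one. In $h(x)$, the two labels compare identically with every other label. The two moves therefore change $d_{KT}$ by opposite amounts, and one of them does not decrease the probability. Map the ranking to the result of that move, and map each ranking in which the pair is adjacent to itself. Every image has at most $k-1$ preimages, which proves the bound. ∎

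### A.6 Reduction from Sparse Noisy Parity

*Proof of Theorem 3.* Index the coordinates by $\mathbb Z_d$. Write $P=\{i_1,\dots,i_r\}$ and $\chi(x)=\prod_{i\in P}x_i$. We use $k=2d+2$ labels:

- a label $(i,s)$ for each $i\in\mathbb Z_d$ and $s\in\{\pm1\}$, with score $sx_i-1\in\{0,-2\}$;
- two labels $+$ and $-$, with score $0$.

To generate the noise, independently draw a uniform shift $c\in\mathbb Z_d$, uniform signs $s_1,\dots,s_r$, and a sign $\zeta$ with mean $\gamma$. If $c=0$, set $b=\zeta\prod_l(-s_l)$. Otherwise let $b$ be an independent uniform sign. Give the labels
$$(i_1+c,s_1),\ \dots,\ (i_r+c,s_r),\ b$$
strictly decreasing noise values in $(0,1]$, and give all other labels noise $0$. The winner is the first listed label whose score is $0$.

Given $x$ and $c$, the $l$-th listed label wins with probability $2^{-l}$ for $l\le r$. Averaging over $c$, each label $(i,x_i)$ wins with probability $(1-2^{-r})/d$, and the labels $(i,-x_i)$ never win. The label $b$ wins exactly when $s_l=-x_{i_l+c}$ for all $l$. Hence
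$$f_\pm(x)=2^{-r-1}\big(1\pm\gamma\chi(x)/d\big).$$

This law can be simulated from one noisy parity example without knowing $P$. With probability $1-2^{-r}$, output $(i,x_i)$ for a uniform $i$. With probability $2^{-r}/d$, output the noisy parity. Otherwise output a uniform sign.

Run the assumed learner with $\varepsilon=2^{-r}\gamma/(100d)$. The predictor $\mathrm{sgn}(\hat f_+-\hat f_-)$ differs from $\chi$ with probability at most $1/100$. So, with probability at least $9/10$ over the run, it errs on at most a $1/10$ fraction of the cube.

In that case, flipping coordinate $i$ of a uniform point changes the prediction with probability at least $4/5$ if $i\in P$, and at most $1/5$ otherwise. Estimating these $d$ probabilities recovers $P$. ∎
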